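# Additive Networks of Maximal Chen-Fliess Series: Escape Sets and Escape Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an additive network of maximal Chen-Fliess series with nonnegative weights and inputs, some output becomes unbounded in finite time. Two questions about this event are answered for an arbitrary directed graph and almost all growth constants. First, the nodes that escape form a single sink, a chordless cycle, or a two-cycle with one self-loop. Second, when three or more nodes escape, none of them obeys a power law. The growth is passed around the cycle infinitely often, on time scales that form a tower of exponentials, and the apparent blow-up exponent of each node accumulates at every point of $[0,1]$. Every chordless cycle of length at least three behaves this way for an open set of growth constants, even if the coefficients are only within a fixed factor of being maximal.

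## I. Introduction

Networks of Chen-Fliess series were introduced in [8]. Gray, Duffaut Espinosa and Ebrahimi-Fard [7] proved that additive networks preserve local convergence. Following [14], they replace each node by a *maximal series*, whose coefficients grow as fast as its growth constants allow, and obtain a bound from the finite escape time of the resulting network. In their first example, symmetry forces all nodes to escape together. In their second, the symmetry is broken and only a lower bound on the escape times is derived. This suggests asking which nodes actually escape, and how.

The first aim here is to identify the escaping nodes when the weights and inputs are nonnegative. For almost all growth constants they form a *core* of the graph, which apart from two small cases is a chordless directed cycle. Every core occurs for an open set of growth constants. In particular, a fully connected network generically loses at most two nodes, whatever its size. The second aim is to find the rate of escape. Cores with one or two nodes generically give power laws. On a longer core, generically, the nodes take turns growing. If $\tau_k$ is the time remaining when the $k$-th turn begins, then

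$$\tau_{k+1}=\exp\big(-\tau_k^{-1/2+o(1)}\big).$$

Consequently, the Taylor coefficients of the natural response have no critical exponent. This contrasts with the universal exponent that the Drmota-Lalley-Woods theorem gives for irreducible positive nonlinear algebraic systems [3, Ch. VII].

The closest earlier work concerns simultaneous and non-simultaneous quenching in systems of two diffusion equations [1], [2], [9]. The two-node exponents below agree with those in [1, Theorem 1.5]. No classification for arbitrary graphs appears to be known. Oscillatory blow-up for ordinary differential equations is treated in [11], where it comes from periodic orbits at infinity and has a power law envelope. The mechanism found here is closer to the slowing down near heteroclinic cycles [6], [12], particularly those containing a saddle-node [10]. The idea of excluding solutions by estimating their flux through shrinking hypersurfaces is borrowed from celestial mechanics [4], [13].

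Section II sets up the model and two basic tools. Escape sets are classified in Section III, and escape rates are computed in Section IV. The last section gives the conclusions.

## II. Preliminaries

### A. Chen-Fliess series

Let $X_i=\{x_0,x_i\}$. For a continuous input $u_i$, put $u_0=1$, $E_\emptyset=1$ and $E_{x_j\eta}(t)=\int_0^t u_jE_\eta$ for $x_j\in X_i$. The Chen-Fliess series [5] with generating series $c_i$ is

$$y_i=F_{c_i}[u_i]=\sum_{\eta\in X_i^*}\langle c_i,\eta\rangle E_\eta .$$

**Definition 1.** Let $0<\gamma\le1$. The series $c_i$ is *$\gamma$-maximal*, with growth constants $K_i,M_i>0$, if

$$\gamma K_iM_i^{|\eta|}|\eta|!\le\langle c_i,\eta\rangle\le K_iM_i^{|\eta|}|\eta|!,\qquad \eta\in X_i^*.$$

It is *maximal* if $\gamma=1$.

No state space realization is assumed. Put $\kappa_i=K_i/M_i$, and define the *margin*

$$w_i(t)=\frac1{M_i}-t-\int_0^tu_i .$$

The shuffle identity gives $\sum_{|\eta|=k}E_\eta=(t+\int_0^tu_i)^k/k!$. Hence, for $u_i\ge0$, a $\gamma$-maximal series converges exactly while $w_i>0$, and

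$$\gamma\kappa_i\le w_iy_i\le\kappa_i. \tag{1}$$

### B. Additive networks

An additive network of $m$ such nodes is defined by $u_i=v_i+\sum_jW_{ij}y_j$. **Throughout, $W_{ij}\ge0$, and the external input $v$ is continuous, bounded and nonnegative.** The data $W,\kappa,\gamma,v$ are fixed but arbitrary, while $M\in(0,\infty)^m$ varies, with $K_i=\kappa_iM_i$. "Almost every" refers to Lebesgue measure in $M$, or equivalently in $w(0)$.

Write $j\to i$ if $W_{ij}>0$. Then $j$ is a *predecessor* of $i$, and $i$ is a *successor* of $j$. A *sink* is a node with no successor. A *cycle* is a sequence $p_1\to\cdots\to p_n\to p_1$ of $n\ge1$ distinct nodes. It is *chordless* if there is no further edge among these nodes, counting self-loops and reversed edges.

Suppose two nonnegative inputs both keep the margin above $\delta>0$. Termwise differentiation along the segment joining them gives

$$|F_{c_i}[u]-F_{c_i}[\tilde u]|(t)\le\kappa_i\delta^{-2}\int_0^t|u-\tilde u|.$$

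Picard iteration therefore yields a unique continuous nonnegative response, which continues until some margin vanishes. This happens at the *escape time* $T\le\min_i1/M_i$. The margins are decreasing and satisfy

$$\dot w_i=-b_i-\sum_{j\to i}\frac{A_{ij}}{w_j},\qquad w_i(0)=\frac1{M_i}, \tag{2}$$

where $b_i=1+v_i$ and $A_{ij}=W_{ij}w_jy_j$. For maximal series, $A_{ij}=W_{ij}\kappa_j$ is constant. In general, fix $B\ge1$, depending only on $W,\kappa,\gamma,v$, such that $b_i\le B$ and $1/B\le A_{ij}\le B$ on every edge.

**Definition 2.** The *escape set* is $S=\{i:w_i(t)\to0\text{ as }t\uparrow T\}$.

This set is nonempty. By (1), $y_i\to\infty$ for $i\in S$, and all other outputs are bounded on $[0,T)$. Below, $f\asymp g$ means that $f/g$ lies between positive constants, which may depend on the response.

### C. Trapping and flux

Integrating (2) shows that $T-s\le w_k(s)$ for every node $k$, and that

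$$\int_s^T\frac{dt}{w_j}\le Bw_k(s)\qquad\text{whenever }j\to k. \tag{3}$$

Put $L_0=4(m+1)B^2$.

**Lemma 1.**

(a) Every node of $S$ that is not a sink has a predecessor in $S$. In particular, if $S$ is contained in a chordless cycle, then it is the whole cycle.

(b) Let $R$ be a nonempty set of nodes, each having a successor in $R$. Suppose $w_k(s)\ge L_0\max_{i\in R}w_i(s)$ for all $k\notin R$. Then $w_k\ge w_k(s)/2$ on $[s,T)$ for all $k\notin R$, and hence $S\subseteq R$.

*Proof:* (a) If $j\in S$ has no predecessor in $S$, then $\dot w_j$ is bounded. Thus $w_j=O(T-t)$, and (3) shows that $j$ is a sink.

(b) Let $\epsilon=\max_{i\in R}w_i(s)$. By (3), $\int_s^t1/w_j\le B\epsilon$ for $j\in R$. The same bound holds for $j\notin R$ as long as the margins outside $R$ are at least $\epsilon$. During that time each such margin $w_k$ loses at most $B\epsilon+mB^2\epsilon\le w_k(s)/4$. It therefore never reaches $\epsilon$. ∎

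For maximal series, let $\Phi_t:w(0)\mapsto w(t)$ be the flow of (2). Liouville's formula shows that it never contracts volume:

$$J(t):=\det\Phi_t'=\exp\int_0^t\sum_i\frac{A_{ii}}{w_i^2}\ \ge1. \tag{4}$$

**Lemma 2.** Let $\gamma=1$, and let $\Sigma$ be a Borel subset of $\{w\in(0,D]^m:w_l=\epsilon\}$. The initial points in $(0,D]^m$ whose solutions meet $\Sigma$ at a time when $J\ge J_0$ form a set of outer measure at most

$$\frac{BD}{J_0}\int_\Sigma\Big(1+\sum_{j\to l}\frac1{w_j}\Big)\prod_{k\ne l}dw_k .$$

*Proof:* These points have the form $\Psi(t,w)=\Phi_t^{-1}(w)$ with $0\le t\le D$ and $w\in\Sigma$. The map $\Psi$ is $C^1$. Differentiating $\Phi_t(\Psi(t,w))=w$ shows that its Jacobian with respect to $(t,(w_k)_{k\ne l})$ has modulus $|\dot w_l|/J$. The measure of an image is at most the integral of this modulus. ∎

The integral in Lemma 2 will be called the *flux* of $\Sigma$. The lemma is used together with the following fact about outer measure. If each point of $Z$ lies in $Z_\epsilon$ for all sufficiently small $\epsilon$, then

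$$|Z|\le\liminf_{\epsilon\to0}|Z_\epsilon|. \tag{5}$$

## III. Additive Networks of Maximal Series: Escape Sets

This section determines the sets of nodes that can escape for a set of growth constants of positive measure. They turn out to be the following.

**Definition 3.** A *core* is

1. a single sink,
2. the node set of a chordless cycle, or
3. a pair $\{i,j\}$ with $W_{ii}>0=W_{jj}$ and $0<W_{ij}\kappa_j<W_{ji}\kappa_i$.

The small cases are handled first.

**Lemma 3.** Let $\gamma=1$. For almost every $M$, if $S$ contains a sink or $|S|\le2$, then $S$ is a core.

*Proof:* Suppose $S$ contains a sink $k$ and another node. The nodes other than $k$ form a closed system, which determines $T$. Then $w_k(0)=\int_0^T(b_k+\sum_jA_{kj}/w_j)$ is a Borel function of the other initial margins, so $w(0)$ lies in a null set.

It remains to consider $|S|\le2$ with no sink in $S$. By Lemma 1(a), $S$ is a chordless cycle unless $S=\{i,j\}$ with, say, $A_{ii}>0$. In that case put $\rho=w_j/w_i$ and $d\sigma=dt/(w_iw_j)$. Then

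$$\begin{aligned}-d\log w_i&=(A_{ij}+A_{ii}\rho)\,d\sigma+g_i\,dt,\\ -d\log w_j&=(A_{ji}+A_{jj}/\rho)\,d\sigma+g_j\,dt.\end{aligned} \tag{6}$$

Here $g_i=O(1/w_i)$ and $g_j=O(1/w_j)$ are nonnegative, and they are integrable by (3). Hence

$$d\log\rho=h(\rho)\,d\sigma+(g_i-g_j)\,dt,\qquad h(\rho)=A_{ii}\rho+A_{ij}-A_{ji}-\frac{A_{jj}}\rho. \tag{7}$$

The function $h$ is strictly increasing. Consider an interval on which $h$ has one sign. Each crossing of it against that sign uses a fixed positive amount of $\int|g_i-g_j|\,dt$, so there are only finitely many such crossings. It follows that $\rho$ has a limit $\rho_*\in[0,\infty]$. Lemma 1(b) with $R=\{i\}$ excludes $\rho_*=\infty$.

Suppose $1/N<\rho_*<N$ and $w(0)\in(0,D]^m$. Then $-\dot w_i=O(1/w_i)$, so $\int_0^Tdt/w_i^2=\infty$ and $J\to\infty$. For small $\epsilon$, the solution meets the set

$$w_i=\epsilon,\qquad \epsilon/N\le w_j\le N\epsilon,\qquad \epsilon\le w_k\le D\quad(k\ne i,j),$$

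whose flux is bounded independently of $\epsilon$. By Lemma 2 and (5), these initial points have measure $O(1/J_0)$ for every $J_0$. Taking the union over integers $N,D$ shows that $\rho_*>0$ only on a null set.

Finally, suppose $\rho_*=0$. Lemma 1(b) with $R=\{j\}$ gives $A_{jj}=0$. If $A_{ij}\ge A_{ji}$, then $h>0$, and (7) would keep $\log\rho$ bounded below. So $A_{ij}<A_{ji}$, and $\rho$ decays exponentially in $\sigma$. Thus $\int\rho\,d\sigma<\infty$. Since $w_i\to0$, (6) forces $A_{ij}>0$, and $S$ is a core of the third type. ∎

Larger escape sets require a different argument. Fix $L\ge L_0$ so large that

$$8mB^2(1+\log\zeta)\le\zeta\qquad\text{for all }\zeta\ge L. \tag{8}$$

**Definition 4.** Let $p_1\to\cdots\to p_n\to p_1$ be a cycle with $n\ge3$, possibly having chords. The response is *staggered along $(p_1,\dots,p_n)$ at time $s$* if

- $S=\{p_1,\dots,p_n\}$,
- $w_{p_k}(s)\ge2^kL\,w_{p_{k+1}}(s)$ for $1\le k<n$, and
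- $w_l(t)\ge w_{p_1}(s)$ for all $l\notin S$ and $t<T$.

The next lemma holds for every $\gamma$. It shows that a staggered configuration reproduces itself, rotated by one step. Put $\Lambda=2^{n-1}L$.

**Lemma 4.** Suppose the response is staggered along $(p_1,\dots,p_n)$ at time $s$. Write $p=p_n$, $q=p_1$ and $\xi=w_{p_{n-1}}(s)$. Then:

(a) The only successor of $p$ in $S$ is $q$.

(b) There is a first time $s'\in(s,T)$ at which $w_p=\Lambda w_q$. On $[s,s']$, the terms of (2) other than $A_{ip}/w_p$ reduce any margin $w_i$ by at most $\xi/4$ in total. In particular, each of $p_2,\dots,p_{n-1}$ keeps at least half of its margin.

(c) The response is staggered along $(p_2,\dots,p_n,p_1)$ at time $s'$.

Consequently, the cycle is chordless.

*Proof:* If $p\to p_k$ with $k\ge2$, then Lemma 1(b) applies to $R=\{p_k,\dots,p_n\}$ and contradicts $q\in S$. This proves (a).

Put $\mu=w_p(s)$, so that $\xi/\mu\ge\Lambda$. Let $s'$ be the first time after $s$ at which $w_p=\Lambda w_q$, or $T$ if there is none. Consider any $t<s'$ up to which $p_2,\dots,p_{n-1}$ have kept at least half of their margins.

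On $[s,t]$, every node $j\ne p,q$ satisfies $w_j\ge\xi/2\ge w_{p_{n-1}}/2$. Applying (3) to the edge $p_{n-1}\to p$ gives

$$\int_s^t\frac1{w_j}\le2B\mu .$$

In the same way, the times at which $w_q\ge\xi$ contribute at most $B\mu$ to $\int_s^t1/w_q$. At the remaining times, use $-\dot w_q\ge1/(Bw_p)$ and $w_p\le\min(\mu,\Lambda w_q)$. Their contribution is at most

$$B\int_0^\xi\min(\mu,\Lambda z)\frac{dz}z=B\mu\Big(1+\log\frac{\Lambda\xi}\mu\Big)\le B\mu\Big(1+2\log\frac\xi\mu\Big).$$

Also $t-s\le\mu$. By (8), the terms named in (b) therefore contribute at most

$$2mB^2\mu\Big(1+\log\frac\xi\mu\Big)\le\frac\xi4 .$$

By (a), these are the only terms acting on $p_2,\dots,p_{n-1}$, so those nodes have in fact kept three quarters of their margins. By continuity, the estimates hold on all of $[s,s')$. Since $p_{n-1}\in S$, it follows that $s'<T$. This proves (b).

For $1\le k\le n-2$,

$$w_{p_{k+1}}(s')\ge\tfrac12w_{p_{k+1}}(s)\ge2^kL\,w_{p_{k+2}}(s'),$$

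and $w_p(s')=\Lambda w_q(s')$. The condition on the nodes outside $S$ persists because margins decrease. This proves (c). Applying (a) after each of $n$ successive rotations excludes every chord. ∎

It remains to show that almost every response with a large escape set becomes staggered. The idea is to stop the solution when its small margins first contain a cycle. The configurations that are not staggered at that moment carry very little flux.

**Lemma 5.** Let $\gamma=1$. For almost every $M$, if $|S|\ge3$, then the response is staggered at some time.

*Proof:* Fix $D\ge1$ and $0<\delta<1$. Let $Z$ be the set of initial points in $(0,D]^m$ for which $|S|\ge3$, $S$ contains no sink, and the response is never staggered. By Lemma 3, it suffices to show $|Z|=0$. Constants $C$ below depend only on $m,B,L,D$.

*Step 1: The stopping time.* Take a solution starting in $Z$. By Lemma 1(a), $S$ contains a cycle. Let $t_\epsilon$ be the first time at which $\{i:w_i\le\epsilon\}$ contains a cycle. Then $t_\epsilon\to T$ as $\epsilon\to0$. Take $\epsilon$ smaller than all initial margins and smaller than the limits of all margins outside $S$.

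Write $w=w(t_\epsilon)$. For a node $i$ with predecessors, let $\pi(i)$ be one with the least margin, ties being broken by index. For all sufficiently small $\epsilon$:

(i) $R=\{i:w_i<\epsilon\}$ contains no cycle.

(ii) At least three margins are at most $\delta$.

(iii) $\log(\epsilon/w_q)\le\delta/w_{\pi(q)}$ for every $q\in R$.

Only (iii) needs proof. Since $q\in S$, it has a predecessor. Let $t'$ be the time at which its margin equals $\epsilon$. Margins decrease, so $-\dot w_q\le B(D+m)/w_{\pi(q)}(t_\epsilon)$ on $[t',t_\epsilon]$. Hence

$$\log\frac{\epsilon}{w_q(t_\epsilon)}\le\frac{B(D+m)}{w_{\pi(q)}(t_\epsilon)}\int_{t'}^T\frac{dt}{w_q}.$$

The last integral tends to zero with $\epsilon$, because $q$ is not a sink and so $1/w_q$ is integrable by (3).

*Step 2: Four cases.* Some node $l$ has $w_l=\epsilon$. Points with two coordinates equal to $\epsilon$ have zero flux, so assume that $l$ is unique. Then $R\cup\{l\}$ contains a cycle through $l$.

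Put $q_0=l$ and $q_{k+1}=\pi(q_k)$, stopping at the first $r\ge0$ for which $q_{r+1}\notin R$. By (i), this happens and $q_0,\dots,q_r$ are distinct. Note that $w_{q_{r+1}}\ge\epsilon$. Let $Q=\{q_0,\dots,q_r\}$ and $\Gamma=2^mL$. The claim is that one of the following holds:

(A) $r=0$, and $w_j\le L_0\epsilon$ for some $j\notin Q$.

(B) $r\ge1$, and $w_j\le L_0\epsilon$ for some $j\notin Q$.

(C) $r\ge2$, and $w_{q_{k+1}}\le\Gamma w_{q_k}$ for some $1\le k<r$.

(D) $r\ge2$, and $w_{q_r}\ge\epsilon/\Gamma$.

If (A) and (B) fail, then $Q=R\cup\{l\}$, and every node of $Q$ has a successor in $Q$. Lemma 1(b) gives $S\subseteq Q$, while $Q\subseteq S$ by the choice of $\epsilon$. Thus $S=Q$ and $r\ge2$. The node $q_r$ has a predecessor in $S$, which by (i) must be $l$. If (C) and (D) also fail, the response is staggered along $(l,q_r,\dots,q_1)$ at time $t_\epsilon$, contrary to the definition of $Z$.

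*Step 3: The flux.* Fix a case and the node labels involved. The number of choices is bounded in terms of $m$. Conditions (i)–(iii) and the chosen case define a Borel subset of $\{w_l=\epsilon\}$. On this set the integrand of Lemma 2 is at most $C/w_{q_1}$.

In case (A), the integrand is at most $C/\epsilon$. One free coordinate is at most $L_0\epsilon$ and, by (ii), another is at most $\delta$. The flux is at most $C\delta$.

In the other cases, (iii) confines the coordinates to

$$\epsilon e^{-\delta/w_{q_{k+1}}}\le w_{q_k}<\epsilon\quad(1\le k<r),\qquad \epsilon e^{-\delta/\epsilon}\le w_{q_r}<\epsilon .$$

Over these ranges,

$$\int\frac{dw_{q_k}}{w_{q_k}}=\frac\delta{w_{q_{k+1}}}\quad(k<r),\qquad\int\frac{dw_{q_r}}{w_{q_r}}=\frac\delta\epsilon .$$

Thus integrating in the order $w_{q_1},w_{q_2},\dots$ moves the singular factor one step along the chain each time.

- In case (B), $r$ integrations give $C\delta^r/\epsilon$, and the coordinate $w_j$ contributes $L_0\epsilon$. The flux is at most $C\delta$.
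- In case (C), $k-1$ integrations leave at most $C/w_{q_k}$. Integrating $w_{q_{k+1}}$ over $(0,\Gamma w_{q_k}]$ and then $w_{q_k}$ over $(0,\epsilon)$ gives at most $C\epsilon$.
- In case (D), $r-1$ integrations leave $C\delta^{r-1}/w_{q_r}$. The flux is at most $C\delta^{r-1}\log\Gamma\le C\delta$.

Lemma 2 with $J_0=1$, together with (5), now gives $|Z|\le C\delta$. Since $\delta$ is arbitrary, $|Z|=0$. ∎

The classification follows.

**Theorem 1.** Consider an additive network of maximal series, with $W$, $\kappa$ and $v$ fixed as in Section II. For almost every $M$, the escape set is a core. Conversely, every core is the escape set for all $M$ in some nonempty open set.

*Proof:* The first statement follows from Lemmas 3, 4 and 5. The converse is checked for each type of core.

Let $k$ be a sink. If the other margins start above $1$, they evolve independently of $w_k$ and stay above $1/2$ for a time $t_0=1/(2B(1+2m))$. Thus $w_k(0)<t_0$ gives $S=\{k\}$.

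For a chordless cycle, take every initial margin off the cycle larger than $L_0$ times every initial margin on it, and apply Lemma 1.

For a core of the third type, choose $\rho_0\in(0,1)$ with $h(\rho_0)<0$ in (7). Take $w_i(0)<\epsilon$, $w_j(0)<\rho_0w_i(0)$, and all other initial margins above $1$. For small $\epsilon$, Lemma 1(b) keeps the other margins above $1/2$. Whenever $\rho=\rho_0$,

$$\frac{d\log\rho}{d\sigma}\le h(\rho_0)+B(1+2m)\epsilon<0 .$$

So $w_j<\rho_0w_i$ throughout, which gives $j\in S$. Lemma 1(a) then gives $i\in S$. ∎

**Corollary 1.** In the setting of Theorem 1, the following hold for almost every $M$. If every node has a self-loop, exactly one node escapes. If $W_{ij}>0$ implies $W_{ji}>0$, at most two nodes escape.

*Proof:* In the first case, every core is a single node. In the second, every cycle of length at least three has a chord. ∎

The simultaneous escape in [7, Example 1] is therefore exceptional.

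**Example 1.** The network in [7, Example 2] has $K=(1,2,3)$, $M=(4,3,2)$, $v=0$ and

$$W=\begin{bmatrix}1&1/2&1\\1&1&0\\1/4&1&1\end{bmatrix}.$$

Corollary 1 suggests that only one node escapes, and this can be confirmed directly. First,

$$w_3-2w_1=t+\int_0^t\big(\tfrac74y_1+y_3\big)\ge t,$$

so $3\notin S$. Next, $w_2-w_1$ starts at $1/12$ and has derivative $y_3-y_2/2$. This derivative is nonnegative while $w_2\ge1/9$, since then $y_2\le6$ and $y_3\ge3$. Afterwards it is at least $\dot w_2/2$. Hence $w_2-w_1\ge1/12-1/18=1/36$. Only node 1 escapes, although the graph is strongly connected, and $y_2$ never exceeds $24$. □

## IV. Additive Networks of Maximal Series: Escape Rates

This section describes how fast the nodes of a core escape. Write $\tau=T-t$.

For maximal series and small cores the answer is elementary. A sink has $y_i\asymp\tau^{-1}$, and a single node with a self-loop has $y_i\asymp\tau^{-1/2}$. For two nodes, outside the null set in Lemma 3, (6) gives $w_i\asymp e^{-A_{ij}\sigma}$ and $w_j\asymp e^{-A_{ji}\sigma}$. Since $\tau=\int_\sigma^\infty w_iw_j\,d\sigma$, it follows that

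$$y_i\asymp\tau^{-A_{ij}/(A_{ij}+A_{ji})}.$$

On longer cycles there is generically no exponent at all.

**Theorem 2.** Suppose the response of a network of $\gamma$-maximal series is staggered at some time along $(p_1,\dots,p_n)$, with indices read modulo $n$. Then there are times $s_k\uparrow T$ such that $\tau_k=T-s_k$ satisfies, as $k\to\infty$,

$$\log\frac1{\tau_{k+1}}\asymp\sqrt{\frac{\tau_{k+2-n}}{\tau_k}},\qquad \tau_{k+1}=\exp\big(-\tau_k^{-1/2+o(1)}\big). \tag{9}$$

Uniformly for large $k$ and $t\in[s_k,s_{k+1}]$,

$$\begin{aligned}1/y_{p_{k+1}}&\asymp\sqrt{\tau_k}\,\log\big(1+\tau/\sqrt{\tau_k\tau_{k+1}}\big),\\ 1/y_{p_k}&\asymp\sqrt{\tau_{k+1}}+\tau/\sqrt{\tau_k},\\ 1/y_{p_{k-j}}&\asymp\sqrt{\tau_{k+1-j}},\qquad 1\le j\le n-2.\end{aligned} \tag{10}$$

For each $i\in S$, the set of limit points of $\log y_i(t)/\log(1/\tau)$ as $t\uparrow T$ is exactly $[0,1]$.

*Proof:* Iterating Lemma 4 gives times $s_0<s_1<\cdots$ such that the response is staggered along $(p_{k+1},\dots,p_{k+n})$ at $s_k$. Put

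$$\mu_k=w_{p_k}(s_k),\qquad\theta_k=\mu_{k-1}/\mu_k .$$

By construction, $w_{p_k}(s_{k+1})=\Lambda\mu_{k+1}$. Hence $\theta_k>\Lambda$, and $\tau_k\le\mu_k\to0$.

Take $k>n$ and $t\in[s_k,s_{k+1}]$. Repeated use of Lemma 4(b) gives

$$2^{-j}\Lambda\mu_{k+1-j}\le w_{p_{k-j}}(t)\le\Lambda\mu_{k+1-j},\qquad1\le j\le n-2. \tag{11}$$

The cycle is chordless, and the margins outside it are bounded below. Therefore

$$-\dot w_{p_k}\asymp\frac1{w_{p_{k-1}}}\asymp\frac1{\mu_k},\qquad-\dot w_{p_{k+1}}\asymp\frac1{w_{p_k}}. \tag{12}$$

Let $\omega=w_{p_{k+1}}(s_k)$, the largest margin in $S$ at time $s_k$. Applying (11) to the preceding interval gives $\omega\asymp\mu_{k+2-n}$ and $\omega\ge\Lambda\mu_{k-1}/2$. During $[s_k,s_{k+1}]$ this margin falls from $\omega$ to $\mu_{k+1}\le\omega/4$. By (12),

$$\mu_{k+2-n}\asymp\int_{s_k}^{s_{k+1}}\frac{dt}{w_{p_k}}\asymp\mu_k\log\frac{\theta_{k+1}}\Lambda. \tag{13}$$

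One side of this estimate is needed with an explicit constant. By Lemma 4(b), the term coming from $p_k$ accounts for at least $\omega/2$ of the fall. Also $-\dot w_{p_k}\ge1/(B\Lambda\mu_k)$. Thus

$$\frac{\Lambda\mu_{k-1}}4\le\frac\omega2\le B\int_{s_k}^{s_{k+1}}\frac{dt}{w_{p_k}}\le B^2\Lambda\mu_k\log\frac{\theta_{k+1}}\Lambda .$$

Since $\Lambda\ge8B^2$, this yields

$$\theta_{k+1}\ge\Lambda e^{\theta_k/(4B^2)}\ge2\theta_k .$$

So $\theta_k\to\infty$ and $\log\theta_{k+1}/\log\theta_k\to\infty$. Summing these logarithms gives $\log(1/\mu_k)\sim\log\theta_k$. Moreover, $\mu_{k+2-n}/\mu_k$ lies between $\theta_k$ and $\mu_0/\mu_k$. Hence (13) becomes

$$\log\frac1{\mu_{k+1}}\asymp\frac{\mu_{k+2-n}}{\mu_k}=\mu_k^{-1+o(1)} .$$

By (12), $s_{k+1}-s_k\asymp\mu_k(\mu_k-\Lambda\mu_{k+1})\asymp\mu_k^2$. Summing gives $\tau_k\asymp\mu_k^2$, which proves (9).

The last line of (10) now follows from (1) and (11). Integrating (12) backwards from $s_{k+1}$ gives

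$$w_{p_k}(t)\asymp\mu_{k+1}+\frac{\tau-\tau_{k+1}}{\mu_k}\asymp\mu_{k+1}+\frac\tau{\mu_k},$$

and then

$$w_{p_{k+1}}(t)\asymp\mu_{k+1}+\int_{\tau_{k+1}}^\tau\frac{dz}{\mu_{k+1}+z/\mu_k}\asymp\int_0^\tau\frac{dz}{\mu_{k+1}+z/\mu_k}.$$

These are the other two lines of (10).

At $\tau=\sqrt{\tau_k\tau_{k+1}}$, (9) and (10) give $y_{p_k}=\tau^{-1+o(1)}$. At $\tau=\tau_{k+1}$, they give $y_{p_{k-1}}=\tau^{o(1)}$. Each node of $S$ plays both roles infinitely often, so by continuity every point of $[0,1]$ is a limit point. There are no others, because $\tau\le w_i\le w_i(0)$. ∎

The next theorem shows that this behavior is typical, and that it does not depend on the exact values of the coefficients.

**Theorem 3.** Fix $W$, $\kappa$ and $v$ as in Section II.

(a) For maximal series, the conclusions of Theorem 2 hold for almost every $M$ for which at least three nodes escape. In particular, they hold for almost every $M$ if the graph is a directed cycle of length at least three.

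(b) Let $0<\gamma\le1$, and choose any chordless cycle of length at least three in the graph. There is a nonempty open set of $M$ on which, for every choice of $\gamma$-maximal series, the escape set is this cycle and the conclusions of Theorem 2 hold.

*Proof:* Part (a) follows from Lemma 5 and Lemma 1(a). For (b), impose

$$w_{p_k}(0)>2^kL\,w_{p_{k+1}}(0)\quad(1\le k<n),\qquad w_l(0)>L_0w_{p_1}(0)\quad(l\text{ off the cycle}).$$

The constants $L$ and $L_0$ do not depend on the choice of series. By Lemma 1, the response is staggered at time $0$. ∎

The oscillation is also visible in the generating series of the network, whose coefficients on the words $x_0^k$ are the derivatives of the natural response at $t=0$.

**Corollary 2.** Consider a network of maximal series with $v=0$ whose response is staggered at some time. For $i\in S$, put $a_k=y_i^{(k)}(0)$ and $U_N=\sum_{k\le N}a_kT^k/k!$. Then

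$$\liminf_{N\to\infty}\frac{\log U_N}{\log N}=0,\qquad\limsup_{N\to\infty}\frac{\log U_N}{\log N}=1 .$$

In particular, there is no real $\beta$ for which $a_k/k!=T^{-k}k^{\beta+o(1)}$.

*Proof:* The outputs satisfy $\dot y_i=\kappa_i^{-1}y_i^2(1+\sum_jW_{ij}y_j)$. Hence $a_k\ge0$, and $y_i$ is analytic on $[0,T)$. By Pringsheim's theorem [3, Ch. IV], a power series with nonnegative coefficients and finite radius of convergence is singular at that radius. The Taylor series of $y_i$ therefore converges on $[0,T)$.

For $N\ge2$, one has $(1-1/N)^N\ge1/4$, so

$$K_i\le U_N\le4y_i(T-T/N)=O(N).$$

Since $y_i$ is increasing, taking $N=\lfloor T/\tau\rfloor$ at times when $y_i=\tau^{o(1)}$ gives the lower limit. If $U_N=O(N^\alpha)$ for some $\alpha\in(0,1)$, then

$$y_i(Tz)=(1-z)\sum_NU_Nz^N=O\big((1-z)^{-\alpha}\big)\qquad\text{as }z\uparrow1,$$

contrary to Theorem 2. This gives the upper limit. An exponent $\beta$ would force $\log U_N/\log N\to\max(\beta+1,0)$. ∎

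**Example 2.** For a directed cycle of three maximal nodes with unit weights, $K_i=M_i$ and $v=0$, the exceptional set can be found exactly. The network is

$$\dot y_1=y_1^2(1+y_3),\qquad\dot y_2=y_2^2(1+y_1),\qquad\dot y_3=y_3^2(1+y_2),\qquad y_i(0)=M_i .$$

If $M_1=M_2=M_3$, the outputs coincide and $y_i\asymp\tau^{-1/2}$. For every other $M$, Theorem 2 applies.

To see this, let $e_1,e_2,e_3$ be the elementary symmetric functions of the margins, and put $H=e_1^3/e_3$. From $\dot w_i=-1-1/w_{i-1}$ one obtains $\dot e_1=-3-e_2/e_3$ and $\dot e_3=-e_1-e_2$. Therefore

$$\frac d{dt}\log H=\frac{(e_1e_2-9e_3)+(e_1^2-3e_2)}{e_1e_3},$$

and both terms in the numerator are nonnegative. If the $M_i$ are not all equal, then $H\ge H(0)>27$. So $w/e_1$ stays away from $(1/3,1/3,1/3)$, and $e_1^2-3e_2\ge ce_1^2$ for some $c>0$. Since $e_2=O(e_1)$, it follows that $d\log H\ge-c'\,d\log e_3$ for some $c'>0$. Thus $H\to\infty$, and the smallest of the three ratios $w_i/w_{i-1}$ tends to zero.

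All three nodes escape by Lemma 1(a). If two of the ratios are ever at most $1/(4L)$ at the same time, the response is staggered. Otherwise, by continuity, one fixed ratio, say $w_2/w_1$, tends to zero while the other two eventually stay above $1/(4L)$. L'Hôpital's rule then gives, in turn,

$$\lim\frac{w_2}{w_3}=\lim\frac{1+1/w_1}{1+1/w_2}=0,\qquad\lim\frac{w_1}{w_3}=\lim\frac{1+1/w_3}{1+1/w_2}=0 .$$

This is a contradiction, since $w_1/w_3$ is one of the other two ratios.

For $M=(1,1,1)$, the derivatives of $y_1$ at $t=0$ form the sequence $1,2,10,82,938,\dots$ of [7, Table I]. For $M=(1,1,2)$, they form the integer sequence $1,3,26,378,7652,\dots$, which by Corollary 2 has no critical exponent. □

## V. Conclusions

Finite escape was described for additive networks of maximal Chen-Fliess series with nonnegative weights and inputs. For any graph and almost all growth constants, the escaping nodes form a core, and every core occurs on an open set. On cores with three or more nodes, the escape generically rotates around the cycle on time scales forming a tower of exponentials. Neither the escaping outputs nor the coefficients of their natural responses then have a power law exponent. The rotation persists, on open sets of growth constants, for series within a fixed factor of being maximal. Genericity here refers to the growth constants, with the weights arbitrary. The case of fixed nodes with random weights, and the case of weights of mixed sign, are not covered.
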